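# Recovery of low-rank matrices with random singular subspaces from adversarial outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_*$ be a real $M\times N$ matrix of rank $r$, $M\le N$, whose column and row spaces are uniformly distributed. An adversary who knows $X_*$ changes at most a fraction $\beta$ of every row and every column. We give a polynomial-time algorithm that, with high probability, recovers $X_*$ to any accuracy when $r\le cM$ and $\beta\le c\min\{1,\sqrt N/(r\log N)\}$, where $c>0$ is an absolute constant. The standard guarantees need $\beta=O(1/r)$, and the nuclear norm relaxation cannot exceed the order $1/\sqrt r$. For square matrices with $r=o(N)$, our noise-stable guarantee has the optimal range up to logarithms, conditionally on the conjectured hardness of finding planted sparse vectors.

We also analyze entrywise $\ell_1$ minimization on the variety of matrices of rank at most $r$. If the two spaces are independent and $r\le(1-\delta)M$, then with high probability $X_*$ is a sharp local minimizer under all such corruptions, for a fraction $\beta$ depending only on $\delta$. If moreover $r/M+r/N\le1-\delta$, it is the unique global minimizer among matrices with a sufficiently spread row space.

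*Key words and phrases.* Robust low-rank matrix recovery, adversarial outliers, algebraic varieties, nonsmooth optimization, semidefinite programming.

## 1. Introduction

Robust low-rank recovery asks for a matrix $X_*\in\mathbb R^{M\times N}$ of rank $r$, given
$$A=X_*+E,\tag{1.1}$$
where the outlier matrix $E$ is sparse but may have very large entries. We assume $M\le N$. Hosseini and Uschmajew [10] developed a gradient sampling method on algebraic varieties and applied it to the model
$$\min_{X\in\mathcal M_{\le r}}f(X),\qquad f(X)=\|A-X\|_1,\qquad \mathcal M_{\le r}=\{X:\operatorname{rank}X\le r\},\tag{1.2}$$
where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. In their inpainting experiment [10, Sec. 4.2.3], the outliers are scratches on an image and are far from random. The oblique scratches disappeared, while some scratches along the axes survived. This suggests a question: for a typical low-rank matrix, are heavily damaged rows and columns the only obstruction to recovery?

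Call a set of positions *$\beta$-thin* if it has at most $\beta M$ elements in each column and at most $\beta N$ in each row. A matrix is $\beta$-thin if its support is. We ask for which $\beta$ all $\beta$-thin matrices $E$ can be removed, including those chosen with knowledge of $X_*$.

For outliers at random positions, the nuclear norm relaxation corrects a constant fraction under incoherence and rank conditions [3]. Gong, Lai and Ma [6] proved sharp local minimality for the factorized form of (1.2), for incoherent matrices of rank $O(\sqrt M/\log N)$ and random positions of density $O(1/\log N)$.

For arbitrary positions, the best guarantees known to us require $\beta=O(1/(\mu r))$, where $\mu\ge1$ is the coherence of $X_*$. See Hsu, Kakade and Zhang [11], Netrapalli et al. [14], and the related results in [4, 17]. Incoherence alone cannot give a better dependence on $r$, since a block diagonal matrix with $r$ equal blocks of ones has $\mu=1$ and is itself $1/r$-thin.

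We show that this barrier disappears when the column and row spaces of $X_*$ are uniformly distributed. The following statements hold with high probability, for arbitrary singular values and simultaneously for all $\beta$-thin $E$.

(i) If $r\le cM$ and
$$\beta\le c\min\Big\{1,\frac{\sqrt N}{r\log N}\Big\},\tag{1.3}$$
then an algorithm with polynomial cost per step converges linearly to $X_*$ and is stable under dense noise (Theorem 3.2). In particular, it corrects a constant fraction of every row and column for ranks up to $\min\{cM,\sqrt N/\log N\}$.

(ii) If the two spaces are independent and $r\le(1-\delta)M$, then for some $\beta=\beta(\delta)>0$ the matrix $X_*$ is a sharp local minimizer of (1.2). It is the only critical point within a distance proportional to its smallest nonzero singular value. If also $r/M+r/N\le1-\delta$, it is the unique global minimizer among matrices with a sufficiently spread row space (Theorem 4.1).

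In contrast, the nuclear norm relaxation fails beyond the order $1/\sqrt r$ for every matrix of rank $r$ (Proposition 3.4). For square matrices with $r=o(N)$, extending the guarantee in (i) substantially beyond (1.3) would solve the planted sparse vector problem in a range where it is believed to be hard [13] (Remark 3.5).

Our algorithm alternates between estimating $X_*$ and thresholding the residual, as in [2, 14, 17]. The new step replaces the truncated singular value decomposition by minimization over a convex set of approximate projectors that cannot concentrate on few coordinates. This requires an efficient certificate that a random subspace contains no nearly sparse vector. Fourth-moment certificates [1] work for $\beta\lesssim\min\{1,N/r^2\}$, and subexponential-time certificates appear in [8]. We reach (1.3) by squaring and rearranging indices, a device familiar from tensor principal component analysis [9].

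The proof of (ii) rests on an inequality for tangent vectors of the low-rank variety. It is a real analogue of the product expansion property of random codes over finite fields, due to Kalachev and Panteleev [12] and to Dinur, Hsieh, Lin and Vidick [5].

**Outline.** Section 2 collects notation and probabilistic tools. Section 3 presents the algorithm and its analysis. Section 4 treats problem (1.2).

## 2. Prerequisites

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For an index set $S$, the vector or matrix $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$. Positive constants $c,C$ may change between occurrences.

**2.1. Low-rank varieties and spread subspaces.** The column and row spaces of $X_*$ are $\mathcal U\subseteq\mathbb R^M$ and $\mathcal V\subseteq\mathbb R^N$, and its smallest nonzero singular value is $\sigma_r$. The tangent space at $X_*$ to the manifold $\mathcal M_r$ of rank-$r$ matrices is
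$$T(\mathcal U,\mathcal V)=\mathcal U\otimes\mathbb R^N+\mathbb R^M\otimes\mathcal V.$$
We also use this notation for subspaces of unequal dimensions. Following [10], we call $X\in\mathcal M_r$ *critical* if $0\in\partial f(X)+T_{\mathcal M_r}(X)^\perp$.

A subspace $\mathcal U\subseteq\mathbb R^n$ is *$(\gamma,a)$-spread* if
$$\|u_B\|^2\le a\|u\|^2\qquad\text{for all }u\in\mathcal U\text{ and }|B|\le\gamma n.$$
Equivalently, $\|P_{\mathcal U}y\|^2\le a\|y\|^2$ whenever $y$ has at most $\gamma n$ nonzero entries.

**2.2. Probabilistic estimates.** The Gaussian width of a set $\mathcal X$ of matrices is $w(\mathcal X)=\mathbb E\sup_{X\in\mathcal X}\langle\Gamma,X\rangle$, where $\Gamma$ has independent standard normal entries. For any $p$ submatrices $\Gamma_1,\dots,\Gamma_p$ of size at most $m\times k$,
$$\mathbb E\max_i\|\Gamma_i\|\le\sqrt m+\sqrt k+\sqrt{2\log p};\tag{2.1}$$
see [16, Chs. 5 and 7]. An $n$-element set has at most $(e/\gamma)^{\gamma n}$ subsets of size at most $\gamma n$.

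Let $P$ project onto a uniformly distributed subspace of $\mathbb R^n$ of dimension $\rho n$. Let $\mathcal X$ be a subset of the Frobenius unit ball containing zero. With probability at least $1-2e^{-t^2}$,
$$\sup_{X\in\mathcal X}|\langle P-\rho I,X\rangle|\le C\,\frac{w(\mathcal X)+t}{\sqrt n}.\tag{2.2}$$
Indeed, concentration on the rotation group bounds the subgaussian norm of $\langle P-\rho I,X\rangle$ by $C\|X\|_F/\sqrt n$. Generic chaining and the majorizing measure theorem then give (2.2) [16, Secs. 5.2, 8.5 and 8.6].

Finally, let $Z_j$ be independent positive semidefinite $d\times d$ matrices with $\|\sum\mathbb EZ_j\|\le m$. The matrix Chernoff inequality [15, Thm. 1.1], applied to $Z_j\mathbf 1_{\{\|Z_j\|\le b\}}$, gives
$$\mathbb P\Big(\Big\|\sum Z_j\Big\|>8m+bt\ \text{ and }\ \max_j\|Z_j\|\le b\Big)\le de^{-t}.\tag{2.3}$$

**Lemma 2.1.** *For every $\varepsilon>0$ there are $\gamma,c>0$ such that a uniformly distributed $r$-dimensional subspace of $\mathbb R^n$ is $(\gamma,r/n+\varepsilon)$-spread with probability at least $1-2e^{-cn}$.*

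*Proof.* Consider the matrices $yy^T$, where $\|y\|\le1$ and $y$ has at most $\gamma n$ nonzero entries. By (2.1), their width is at most $C\sqrt{\gamma n\log(e/\gamma)}$. Apply (2.2) with $\gamma$ and $t/\sqrt n$ small. □

## 3. A recovery algorithm

In this section all constants are absolute, and we admit dense noise $R$:
$$A=X_*+E+R.$$

**3.1. Assumptions for the algorithm.** Fix $\theta=10^{-6}$ and $0<\beta\le5\cdot10^{-4}$. For a symmetric block matrix $\Psi=[\Psi_{ij}]_{i,j=1}^N$, let $\Psi^\sharp$ have zero diagonal blocks and the block $\Psi_{ji}$ in position $(i,j)$ for $i\ne j$.

Let $\mathcal Q_\beta$ be the set of symmetric $N\times N$ matrices $0\preceq Q\preceq I$, with columns $q_i$, for which there exist symmetric matrices $\Phi_1,\dots,\Phi_N$ and $\Psi$ satisfying
$$\Phi_i\succeq q_iq_i^T-\frac2NI,\qquad \Psi\succeq[\Phi_i\Phi_j]_{i,j},\qquad \sum_i\Psi_{ii}\preceq\theta I,\qquad \Psi^\sharp\preceq\frac{\theta}{\beta N}I.\tag{3.1}$$
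By Schur complements, these conditions are linear matrix inequalities in $(Q,\Phi,\Psi)$. Their purpose is the following bound.

**Lemma 3.1.** *If $Q\in\mathcal Q_\beta$ and $|B|\le\beta N$, then $\|(Qz)_B\|\le\|z\|/20$ for all $z$.*

*Proof.* Let $\|z\|=1$. Let $x$ be the block vector with block $z$ for $i\in B$ and zero blocks elsewhere. Then
$$\Big\|\sum_{i\in B}\Phi_iz\Big\|^2\le x^T\Psi x=\sum_{i\in B}z^T\Psi_{ii}z+x^T\Psi^\sharp x\le2\theta,$$
where we used $\Psi_{ii}\succeq0$ and $\|x\|^2\le\beta N$. Hence $\sum_{i\in B}\langle q_i,z\rangle^2\le2\beta+\sqrt{2\theta}\le1/400$. □

The analysis needs two deterministic assumptions.

- **(A1)** The space $\mathcal U$ is $(\beta,1/400)$-spread.
- **(A2)** The projector $P_{\mathcal V}$ belongs to $\mathcal Q_\beta$.

**3.2. The algorithm.** Neither the rank nor a starting guess is required.

> **Algorithm 1.** Input: $A$, $\beta$, and a tolerance $\tau\ge0$. Set $E_0=0$. For $\ell=0,1,2,\dots$:
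>
> 1. Find $Q_\ell\in\mathcal Q_\beta$ minimizing $\|(A-E_\ell)(I-Q)\|_F$ up to an additive error $\tau$.
> 2. Set $X_\ell=(A-E_\ell)Q_\ell$.
> 3. Let $E_{\ell+1}$ be a $\beta$-thin matrix nearest to $A-X_\ell$ in Frobenius norm.

Step 3 is a maximum weight bipartite $b$-matching problem, with the squared entries as weights. Step 1 is a semidefinite program of size polynomial in $N$. Its feasible set is bounded, since $\Psi\succeq0$, $\operatorname{tr}\Psi\le\theta N$ and $\Phi_i^2\preceq\Psi_{ii}$. The point $Q=I/(2N)$, $\Phi_i=0$, $\Psi=\theta I/(2N)$ is strictly feasible. For rational data and $\tau>0$, both steps therefore take time polynomial in the input size and $\log(1/\tau)$ [7].

**3.3. Convergence result.**

**Theorem 3.2.** *Under (A1) and (A2), for every $\beta$-thin $E$ and every $R$, Algorithm 1 satisfies*
$$\|X_\ell-X_*\|_F\le3\cdot2^{-\ell}\|E\|_F+18\|R\|_F+2\tau.\tag{3.2}$$
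*Moreover, there are absolute constants $c,C>0$ with the following property. If $1\le r\le cM$, condition (1.3) holds, and each of $\mathcal U,\mathcal V$ is uniformly distributed, then (A1) and (A2) hold with probability at least $1-C/M$. The two spaces need not be independent.*

The main work is the verification of (A2).

**Proposition 3.3.** *Let $\mathcal V\subseteq\mathbb R^N$ be uniformly distributed of dimension $1\le r\le cN$, and assume (1.3), with $c$ sufficiently small. Then $P_{\mathcal V}\in\mathcal Q_\beta$ with probability at least $1-C/N$.*

*Proof.* We may assume that $N$ is large. Represent $\mathcal V$ as the range of an $N\times r$ standard Gaussian matrix $G$ with rows $g_i^T$. Put $L=\log N$, $s=r+L$ and $H_i=g_ig_i^T-I$. Standard Gaussian tail bounds show that, outside an event of probability $C/N$,
$$\|g_i\|^2\le Cs,\qquad\langle g_i,g_j\rangle^2\le CsL\quad(i\ne j),\qquad\tfrac N2I\preceq G^TG\preceq2NI.\tag{3.3}$$

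Let $K=\sqrt N\,G(G^TG)^{-1}$. The columns of $P_{\mathcal V}$ are $Kg_i/\sqrt N$, and (3.3) gives $\|K\|^2\le2$. Define
$$\Phi_i=N^{-1}KH_iK^T,\qquad\Psi_{ij}=2N^{-2}KH_iH_jK^T.$$
The first two conditions in (3.1) follow from $KK^T\preceq2I$ and $K^TK\preceq2I$. Since $H_i^2\preceq\|g_i\|^2g_ig_i^T+I$, we have $\|\sum_iH_i^2\|\le CsN$. Thus $\|\sum_i\Psi_{ii}\|\le Cs/N\le\theta$, which is the third condition.

For the last condition, let $\mathcal B$ have zero diagonal blocks and the block $H_jH_i$ in position $(i,j)$, $i\neq j$. Then $\|\Psi^\sharp\|\le4\|\mathcal B\|/N^2$. We claim that, outside another event of probability $C/N$,
$$\|\mathcal B\|^2\le C(N^2+Ns^2L^2).\tag{3.4}$$
This gives $\|\Psi^\sharp\|\le C(1+rL/\sqrt N)/N$, which is at most $\theta/(\beta N)$ by (1.3).

To prove (3.4), first consider the Gram matrix $\mathcal G=[\operatorname{tr}H_iH_j]_{i,j}$. For every matrix $Z$ we have
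$$\mathbb E\langle H_i,Z\rangle^2\le2\|Z\|_F^2,\tag{3.5}$$
and (3.3) implies $\|H_i\|_F^2\le Cs^2$. Apply (2.3) to the matrices $\operatorname{vec}(H_i)\operatorname{vec}(H_i)^T$ with $t=5L$. On (3.3), outside an event of probability $N^{-3}$, we obtain
$$\|\mathcal G\|\le C(N+s^2L).\tag{3.6}$$

Next fix a set $J\subseteq\{1,\dots,N\}$. For $j\notin J$, let $T_j$ be the block column $(H_jH_i)_{i\in J}$. Conditionally on $(g_i)_{i\in J}$, these matrices are independent. Since $H_ig_j=\langle g_i,g_j\rangle g_i-g_j$, the bounds (3.3) give
$$\|T_j\|^2=\Big\|\sum_{i\in J}H_iH_j^2H_i\Big\|\le\|g_j\|^2\Big\|\sum_{i\in J}(H_ig_j)(H_ig_j)^T\Big\|+CsN\le Cs^2LN.$$
For a block vector $z=(z_i)_{i\in J}$, the $a$th coordinate of $T_j^Tz$ is $\langle H_j,\sum_{i\in J}H_ie_az_i^T\rangle$. Summing (3.5) over $a$ yields
$$\mathbb E_{g_j}\|T_j^Tz\|^2\le2\sum_{i,i'\in J}\operatorname{tr}(H_iH_{i'})\langle z_i,z_{i'}\rangle\le2\|\mathcal G_{J\times J}\|\,\|z\|^2.$$
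Now apply (2.3) conditionally, with $t=5L$. On (3.3) and (3.6), outside an event of probability $N^{-3}$,
$$\|\mathcal B_{J\times J^c}\|^2=\Big\|\sum_{j\notin J}T_jT_j^T\Big\|\le C(N^2+Ns^2L^2).$$

Finally, choose distinct nonzero vectors $b_1,\dots,b_N\in\mathbb F_2^k$ with $2^k\le2N$. For $v\in\mathbb F_2^k$ put $J_v=\{i:v\cdot b_i=0\}$. For each $i\ne j$, exactly a quarter of these sets contain $i$ but not $j$. Hence $\mathcal B$ is four times the average of the matrices $\mathcal B_{J_v\times J_v^c}$. A union bound over $v$ proves (3.4). □

*Proof of Theorem 3.2.* The probabilistic assertion follows from Lemma 2.1 and Proposition 3.3.

To prove (3.2), put $D_\ell=E-E_\ell+R$ and $d_\ell=\|D_\ell\|_F$, so that $A-E_\ell=X_*+D_\ell$. By (A2), $P_{\mathcal V}$ is feasible in step 1, and $X_*(I-P_{\mathcal V})=0$. Therefore $\|(X_*+D_\ell)(I-Q_\ell)\|_F\le d_\ell+\tau$, which implies
$$\|X_*(I-Q_\ell)\|_F\le2d_\ell+\tau.$$
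The error splits as
$$X_\ell-X_*=D_\ell Q_\ell-X_*(I-Q_\ell).$$
Lemma 3.1 applies to the rows of the first term. The columns of the second term lie in $\mathcal U$, so (A1) applies to them. For every $\beta$-thin set $S$ we conclude that
$$\|X_\ell-X_*\|_F\le3d_\ell+\tau,\qquad\|(X_\ell-X_*)_S\|_F\le\frac{3d_\ell+\tau}{20}.\tag{3.7}$$

Write $A-X_\ell=E+Z$, where $Z=R-(X_\ell-X_*)$. Since $E$ is a competitor in step 3,
$$\|E_{\ell+1}-E\|_F^2\le2\langle E_{\ell+1}-E,Z\rangle.$$
The support of $E_{\ell+1}-E$ lies in the union of two $\beta$-thin sets. Thus (3.7) gives
$$d_{\ell+1}\le3\|R\|_F+\frac{2\sqrt2}{20}(3d_\ell+\tau)\le\frac{d_\ell}2+3\|R\|_F+\frac\tau6.$$
By induction, $d_\ell\le2^{-\ell}\|E\|_F+6\|R\|_F+\tau/3$. The first inequality in (3.7) now gives (3.2). □

**3.4. Limits of recovery.** The usual convex relaxation cannot correct a fraction independent of the rank, whatever the singular subspaces are.

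**Proposition 3.4.** *Let $X_*$ be any matrix of rank $r$. Let $E$ be a $k\times l$ block of ones, padded with zeros, where $kl>MN/r$, and let $A=X_*+E$. Then there is no $\lambda>0$ for which $X_*$ minimizes $\|X\|_*+\lambda\|A-X\|_1$.*

*Proof.* Suppose that $X_*$ is a minimizer. Comparison with $X=A$ gives $\lambda\le\|E\|_*/\|E\|_1=(kl)^{-1/2}$. Let $X_*=U\Sigma V^T$ be a reduced singular value decomposition. Comparison with $X_*-\sigma_rUV^T$ gives $r\le\lambda\|UV^T\|_1\le\lambda\sqrt{MNr}$. Together these imply $kl\le MN/r$. □

*Remark 3.5.* In the planted sparse vector problem one is given $\mathcal W=\mathcal U+\operatorname{span}\{y\}\subseteq\mathbb R^N$ and must estimate $\pm y$. Here $y$ is a unit vector with at most $\beta N$ nonzero entries, and $\mathcal U$ is an independent uniformly distributed subspace of dimension $r$. We have
$$P_{\mathcal W}=P_{\mathcal U}+yy^T+R,\qquad\|R\|_F^2=2\|P_{\mathcal U}y\|^2,\qquad\mathbb E\|R\|_F^2=2r/N.$$
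This is an instance of the model of Theorem 3.2 with $X_*=P_{\mathcal U}$ and $E=yy^T$. For $r=o(N)$, any method with a guarantee of the form (3.2) therefore finds $\pm y$ with vanishing error.

Mao and Wein [13] give low-degree lower bounds as evidence that no polynomial-time method does this for Bernoulli–Gaussian $y$ when $\beta r$ exceeds $\sqrt N$ by more than logarithmic factors. Under that conjecture, the range (1.3) in Theorem 3.2 is optimal up to logarithms for $M=N$ and $r=o(N)$.

## 4. Robust recovery on the low-rank variety

We return to (1.1) and (1.2). The $\ell_1$ model tolerates a constant fraction of outliers well beyond the ranks at which Algorithm 1 does.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there are $\beta,\gamma,c,C>0$ with the following property. Let $1\le r\le(1-\delta)M$, and let $\mathcal U,\mathcal V$ be independent and uniformly distributed of dimension $r$. With probability at least $1-Ce^{-cM}$, both statements below hold for all $X_*$ with these column and row spaces and all $\beta$-thin $E$.*

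(i) *Let $\mathcal S$ be the connected component of $X_*$ in*
$$\{X\in\mathcal M_{\le r}:f(X)\le f(X_*)+c\sqrt{MN}\,\sigma_r\}.$$
*Then $\mathcal S$ is a compact subset of $\mathcal M_r$ and contains every $X\in\mathcal M_{\le r}$ with $\|X-X_*\|_F\le c\sigma_r/6$. Its only critical point is $X_*$, and every $X\in\mathcal S$ satisfies*
$$f(X)\ge f(X_*)+\tfrac12\|X-X_*\|_1.\tag{4.1}$$

(ii) *If $r/M+r/N\le1-\delta$, then (4.1) holds for every matrix $X$, of any rank, whose row space is $(\gamma,1-r/M-\delta/2)$-spread. This class contains $X_*$.*

In particular, if a descent method such as that of [10] has a critical cluster point in $\mathcal S$, that point is $X_*$.

*Remark 4.2.* A bound on each row and column is necessary. Let $0\ne u\in\mathcal U$, and let $B$ index its $\lfloor M/2\rfloor+1$ entries of largest modulus. For $E=u_Be_1^T$, the function $f$ strictly decreases along $X_*+tue_1^T\in\mathcal M_{\le r}$, $0\le t\le1$. Thus one scratch along an axis destroys local minimality.

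For square matrices, the threshold $r=N/2$ in (ii) is sharp. Let $r\ge N/2$, let $-X_*$ be the oblique projector onto $\mathcal U$ along $\mathcal V^\perp$, and let $E=I$. Then $A$ has rank $N-r\le r$, its row space $\mathcal U^\perp$ is uniformly distributed, and $f(A)=0$.

**4.1. An inequality for tangent vectors.** For a vector or matrix $z$, let $|z|_1$ be the mean modulus of its entries and $|z|_2$ their root mean square.

Every $Z\in T(\mathcal U,\mathcal V)$ can be written as $Z^c+Z^r$, where the columns $Z^c_j$ of $Z^c$ lie in $\mathcal U$ and the rows $Z^r_i$ of $Z^r$ lie in $\mathcal V$. Minimizing over these decompositions defines the norm
$$\nu(Z)=\min\Big(\frac1N\sum_j|Z^c_j|_2+\frac1M\sum_i|Z^r_i|_2\Big).$$
The Cauchy–Schwarz inequality in each row and column gives
$$|Z|_1\le\nu(Z),\qquad|Z_S|_1\le\sqrt\beta\,\nu(Z)\quad\text{for every $\beta$-thin }S.\tag{4.2}$$
We shall reverse the first inequality under the following condition.

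The pair $(\mathcal U,\mathcal V)$ is *$(\gamma,\kappa)$-separated* if
$$\|(Y-Z)_\Omega\|_F\ge\kappa\|Y\|_F\qquad\text{for all }Z\in T(\mathcal U,\mathcal V)\tag{4.3}$$
whenever $\Omega=I^c\times J^c$ with $|I|\le\gamma M$ and $|J|\le\gamma N$, and $Y$ is $\gamma$-thin and supported in $\Omega$.

**Lemma 4.3.** *If $\mathcal U$ is $(2\gamma,a)$-spread, $\mathcal V$ is $(2\gamma,b)$-spread, and $a+b<1$, then the pair is $(\gamma,\sqrt{1-a-b})$-separated.*

*Proof.* Let $\mathcal U',\mathcal V'$ be the restrictions of the two spaces to $I^c$ and $J^c$. For $u\in\mathcal U$ and $B\subseteq I^c$ with $|B|\le\gamma M$,
$$\|u_B\|^2\le a\|u\|^2-\|u_I\|^2\le a\|u_{I^c}\|^2,$$
and similarly for $\mathcal V$. The restriction of $T(\mathcal U,\mathcal V)$ to $\Omega$ is $T'=T(\mathcal U',\mathcal V')$. Hence
$$\|P_{T'}Y\|_F^2\le\|P_{\mathcal U'}Y\|_F^2+\|YP_{\mathcal V'}\|_F^2\le(a+b)\|Y\|_F^2,$$
which implies (4.3). □

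**Proposition 4.4.** *Let $(\mathcal U,\mathcal V)$ be $(\gamma,\kappa)$-separated, with $\gamma M\ge1$. There is $C$, depending only on $\gamma$ and $\kappa$, such that*
$$|u|_2\le C|u|_1\qquad\text{for all $u$ in $\mathcal U$ or $\mathcal V$},\tag{4.4}$$
$$\nu(Z)\le C|Z|_1\qquad\text{for all }Z\in T(\mathcal U,\mathcal V).\tag{4.5}$$

*Proof.* Apply (4.3) with $I=J=\emptyset$, $Z=ue_1^T$ and $Y=u_Be_1^T$. This gives
$$\|u\|\le C\|u_{B^c}\|\qquad(u\in\mathcal U,\ |B|\le\gamma M),\tag{4.6}$$
and the same argument applies to $\mathcal V$. Taking $B=\{i:|u_i|>|u|_1/\gamma\}$ proves (4.4).

We need two estimates for $Z\in T(\mathcal U,\mathcal V)$ and $\Omega=I^c\times J^c$, where $|I|\le\iota M$, $|J|\le\iota N$ and $\iota\le\gamma$. The first is
$$\nu(Z)\le C\big(|Z_\Omega|_2+\sqrt\iota\,|Z|_2\big).\tag{4.7}$$
Let $Lx$ be the element of $\mathcal U$ that best fits $x$ on $I^c$ in the least squares sense. Then $L$ is linear, fixes $\mathcal U$, and satisfies $\|Lx\|\le C\|x_{I^c}\|$ by (4.6). Define $L'$ in the same way for $\mathcal V$ and $J$. For $Z\in T(\mathcal U,\mathcal V)$,
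$$Z=LZ+ZL'^T-LZL'^T.$$
The columns of $LZ$ lie in $\mathcal U$. Those outside $J$ contribute at most $C|Z_\Omega|_2$ to $\nu(LZ)$, and those in $J$ contribute at most $C\sqrt\iota\,|Z|_2$. The second term is treated by rows. The third term depends only on $Z_\Omega$ and contributes at most $C|Z_\Omega|_2$. This proves (4.7).

For the second estimate, suppose that every row and column of $Z_\Omega$ has mean modulus at most $\lambda$. Its entries of modulus greater than $\lambda/\gamma$ form a $\gamma$-thin matrix $Y$, and $|Z_\Omega-Y|_2\le\lambda/\gamma$. By (4.3),
$$|Z_\Omega|_2\le C\lambda.\tag{4.8}$$

Now normalize $\nu(Z)=1$, choose an optimal decomposition, and put $a=|Z|_1$. Let $K\ge2/\gamma$. Call a column of $Z^c$ or a row of $Z^r$ *heavy* if its root mean square exceeds $K$. Let $h\le1$ be the total contribution of the heavy columns and rows to $\nu(Z)$. They make up a fraction at most $h/K$ of all columns and rows, respectively.

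On the heavy columns, $Z^r$ contributes at most $K^{-1/2}$ to $|\cdot|_1$, by the Cauchy–Schwarz inequality in each row. The same holds for $Z^c$ on the heavy rows. Together with (4.4), this gives
$$h\le C(a+K^{-1/2}).\tag{4.9}$$

Delete the heavy columns from $Z^c$ and the heavy rows from $Z^r$, and call the remaining sum $Z'$. Then $\nu(Z')\ge1-h$ and $|Z'|_2\le2\sqrt K$.

Let $I$ and $J$ consist of the heavy rows and columns together with the rows and columns of $Z$ whose mean modulus exceeds $K^2a$. We may take $\iota=h/K+K^{-2}\le\gamma$. Since $Z'=Z$ on $\Omega$, the estimates (4.7) and (4.8) yield
$$1-h\le C\big(K^2a+\sqrt{h+1/K}\big).$$
If $a\le K^{-3}$, this and (4.9) imply $1\le CK^{-1/4}$. For a sufficiently large $K=K(\gamma,\kappa)$ we therefore have $a>K^{-3}$, which proves (4.5). □

**4.2. Random subspaces of large dimension.** Lemma 4.3 covers random subspaces only when $r/M+r/N<1$. For larger ranks we use the following width estimate.

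**Lemma 4.5.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for every $n$ and every symmetric $n\times n$ matrix $Q$ with $\|Q\|\le1$,*
$$w(\{YQY^T:Y\in\mathcal Y\})\le\varepsilon\sqrt n.$$
*Here $\mathcal Y$ consists of the $n\times n$ matrices with $\|Y\|_F\le1$ and at most $\gamma n$ nonzero entries per column.*

*Proof.* We use an integer $L\ge1$ and numbers $0<\gamma\le\eta<1$, chosen at the end. We may assume $\gamma n\ge1$. Put $k=\lceil\eta n\rceil\le2\eta n$ and $t=k^{-1/2}$.

At most $k$ singular values $\lambda_a$ of $Y\in\mathcal Y$ exceed $t$. Let $W,O\in\mathbb R^{n\times k}$ contain the leading left and right singular vectors, and set
$$Y_1=WSO^T,\qquad S=\operatorname{diag}(s_a),\qquad s_a=(\lambda_a-t)_+.$$

*Small singular values.* The map $Y\mapsto Y_1$ is the proximal map of $t\|\cdot\|_*$, so it is nonexpansive in Frobenius norm. Hence $X(Y)=YQY^T-Y_1QY_1^T$ is $4$-Lipschitz on $\mathcal Y$ from the Frobenius norm to the nuclear norm. Also $\|X(Y)\|_F\le2t$, since $\|Y-Y_1\|\le t$.

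Counting supports shows that $\mathcal Y$ has a $2^{-L}$-net whose cardinality has logarithm at most $\gamma n^2\log(3e2^L/\gamma)$. The Gaussian maximal inequality and $\mathbb E\|\Gamma\|\le2\sqrt n$ give
$$w(\{X(Y)\})\le C\sqrt n\Big(2^{-L}+\sqrt{(\gamma/\eta)\log(3e2^L/\gamma)}\Big).\tag{4.10}$$

*Distant scales.* Write $Y_1QY_1^T=WD_0W^T$, where $D_0=S\tilde QS$ and $\tilde Q=O^TQO$. For $j\ge0$, let $\Pi_j$ be the coordinate projector onto the indices with $s_a\in(2^{-j-1},2^{-j}]$. Define the symmetric matrix
$$D=\sum_{|j-l|\le L}\Pi_jD_0\Pi_l.$$
Since $\|\Pi_jS\|_*\le2^{j+1}\|\Pi_jS\|_F^2$, we have
$$\Big\|\Pi_jD_0\sum_{l>j+L}\Pi_l\Big\|_*\le2^{-L}\|\Pi_jS\|_F^2.$$
Summing over $j$ and adding the transposed terms gives $\|D_0-D\|_*\le2^{1-L}$. In particular $\|D\|_*\le2$, and replacing $D_0$ by $D$ changes the width by at most $C2^{-L}\sqrt n$.

Moreover, $D=S^2B$ with $B=\sum_{|j-l|\le L}S^+\Pi_j\tilde Q\Pi_lS$, where $S^+$ is the pseudoinverse. Each of the $2L+1$ block diagonals of $B$ has norm at most $2^{L+1}$. Thus $\|B\|\le C_L$, a constant depending only on $L$.

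*Nearby scales.* Let primes refer to a second matrix $Y'\in\mathcal Y$. Then
$$\begin{aligned}\|WDW^T-W'D'W'^T\|_F&\le\|(W-W')D\|_F+\|D-D'\|_F+\|(W-W')D'\|_F\\&\le2C_L\big(\|WS^2-W'S'^2\|_F+\|S^2-S'^2\|_F\big)+\|D-D'\|_F.\end{aligned}$$
The Sudakov–Fernique inequality [16, Sec. 7.2] gives
$$w(\{WDW^T\})\le C_L'\big(w(\{WS^2\})+w(\{S^2\})+w(\{D\})\big).$$
The last two widths are at most $C\sqrt k$, because $S^2$ and $D$ are $k\times k$ matrices of bounded nuclear norm.

For the first width, put $\Lambda=\operatorname{diag}(s_a^2/\lambda_a)$, with $0/0=0$, so that $\|\Lambda\|_F\le1$. For an $n\times k$ Gaussian matrix $\Gamma$, estimating column by column gives
$$\langle\Gamma,WS^2\rangle=\langle\Gamma\Lambda O^T,Y\rangle\le\max_{|I|\le\gamma n}\|\Gamma_I\|,$$
where $\Gamma_I$ consists of the rows in $I$. By (2.1),
$$w(\{WDW^T\})\le C_L''\sqrt n\big(\sqrt\eta+\sqrt{\gamma\log(e/\gamma)}\big).\tag{4.11}$$

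Add (4.10), (4.11) and the error $C2^{-L}\sqrt n$. Choosing first $L$ large, then $\eta$ small, and finally $\gamma$ small proves the lemma. □

**Proposition 4.6.** *Under the assumptions of Theorem 4.1, the pair $(\mathcal U,\mathcal V)$ is $(\gamma,\kappa)$-separated with probability at least $1-Ce^{-cM}$, where all constants are positive and depend only on $\delta$.*

*Proof.* If $N\ge2M/\delta$, then $r/M+r/N\le1-\delta/2$, and Lemmas 2.1 and 4.3 apply. So assume $N<2M/\delta$ and $\gamma\le\delta/2$.

Fix $I$ and $J$. Let $P$ and $Q$ project onto the orthogonal complements of the restricted spaces in $\mathbb R^{I^c}$ and $\mathbb R^{J^c}$. These complements are independent and uniformly distributed, and their relative dimensions are at least $\delta/2$. The minimum over $Z$ of the left side of (4.3) is $\|PYQ\|_F$.

Pad the matrices with zeros to size $N\times N$, and use Lemma 4.5 and (2.2) with $t=\varepsilon\sqrt N$. Apply them once to $P$, conditionally on $Q$, and once to $Q$ and the matrices $Y^TY$. With probability at least $1-4e^{-\varepsilon^2N}$, every $\gamma$-thin $Y$ supported in $\Omega$ with $\|Y\|_F=1$ satisfies
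$$\|PYQ\|_F^2=\langle P,YQY^T\rangle\ge\frac\delta2\langle Q,Y^TY\rangle-C\varepsilon\ge\frac{\delta^2}4-2C\varepsilon.$$
Choose $\varepsilon$ so that the right side is at least $\delta^2/8$. There are at most $(e/\gamma)^{2\gamma N}$ pairs $(I,J)$, so a union bound completes the proof for small $\gamma$. □

**4.3. Proof of Theorem 4.1.** We may assume that $M$ is large. We work on the events of Proposition 4.6 and of Lemma 2.1, the latter for both spaces with $\varepsilon=\delta/4$.

Let $S$ be the support of $E$, and put $\Delta=X-X_*$. The triangle inequality gives $f(X)-f(X_*)\ge\|\Delta\|_1-2\|\Delta_S\|_1$. Hence (4.1) follows from
$$|\Delta_S|_1\le\tfrac14|\Delta|_1.\tag{4.12}$$

*Part (ii).* Let $\mathcal V_X$ be the row space of $X$, so that $\Delta\in T(\mathcal U,\mathcal V_X)$. The space $\mathcal U$ is $(\gamma,r/M+\delta/4)$-spread. By Lemma 4.3, the pair $(\mathcal U,\mathcal V_X)$ is $(\gamma/2,\sqrt\delta/2)$-separated. Then (4.2) and (4.5) give $|\Delta_S|_1\le C\sqrt\beta\,|\Delta|_1$, which proves (4.12) for small $\beta$. The class contains $X_*$ because $r/N+\delta/4\le1-r/M-\delta/2$.

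*Part (i).* Scale a singular value decomposition $X_*=U\Sigma V^T$ so that $U^TU=MI$ and $V^TV=NI$. The smallest diagonal entry of $\Sigma$ is then $\sigma=\sigma_r/\sqrt{MN}$. Every $X\in\mathcal M_{\le r}$ has a representation
$$X=(U\Sigma+F)\Sigma^{-1}(\Sigma V^T+G)=X_*+Z+F\Sigma^{-1}G,\qquad Z=UG+FV^T.\tag{4.13}$$
Define its *size* as the mean Euclidean norm of the rows of $F$ plus the mean Euclidean norm of the columns of $G$. Choose a representation of minimal size $m=m(X)$. Then
$$\nu(Z)\le m,\qquad|F\Sigma^{-1}G|_1\le m^2/\sigma.\tag{4.14}$$

For small $\vartheta=\vartheta(\delta)>0$, consider the compact set $\mathcal N=\{X\in\mathcal M_{\le r}:m(X)\le\vartheta\sigma\}$. For $X\in\mathcal N$ and a unit vector $x$, (4.4) gives $|(U\Sigma+F)x|_1\ge\sigma/C-m>0$. The right factor in (4.13) is treated in the same way. Hence $\mathcal N\subseteq\mathcal M_r$.

We claim that $\nu(Z)\ge m/2$ on $\mathcal N$. Otherwise $Z=UG'+F'V^T$ for a pair $(F',G')$ of size less than $m/2$. Necessarily $F'=F-UK$ and $G'=G+KV^T$ for some $r\times r$ matrix $K$. The rows of $UK$ have mean norm at most $2m$. By (4.4), $\|K\|\le Cm\le\sigma/10$ for small $\vartheta$. Direct multiplication shows that the pair
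$$F'(I+\Sigma^{-1}K)^{-1},\qquad G'+K\Sigma^{-1}G$$
also represents $X$. Its size is at most $\frac{10}9\cdot\frac m2+\frac m{10}<m$, contradicting minimality.

By this claim, (4.2), (4.5) and (4.14), every $X\in\mathcal N$ satisfies
$$(C^{-1}-\vartheta)m\le|\Delta|_1\le2m,\qquad|\Delta_S|_1\le(\sqrt\beta+\vartheta)m.$$
For small $\vartheta$ and $\beta$ we obtain (4.12), and also
$$c_1m\le\frac{f(X)-f(X_*)}{MN}\le2m\qquad(X\in\mathcal N),\tag{4.15}$$
with a constant $c_1$ satisfying $\vartheta<c_1\le1$.

Suppose that $X\in\mathcal N$ is critical, and choose $H\in\partial f(X)$ orthogonal to $T_{\mathcal M_r}(X)$. By (4.13), the matrix
$$X_*-X-F\Sigma^{-1}G=-F\Sigma^{-1}(\Sigma V^T+G)-(U\Sigma+F)\Sigma^{-1}G$$
is tangent at $X$. Since $f$ is convex and $|H_{ij}|\le1$,
$$f(X)-f(X_*)\le-\langle H,F\Sigma^{-1}G\rangle\le MN\vartheta m.$$
Together with (4.15), this forces $m=0$, that is, $X=X_*$.

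It remains to locate $\mathcal S$. Take $c\le c_1\vartheta/2$. Near a matrix of rank $r$, any factorization extends continuously, so $\{m<\vartheta\sigma\}$ is open in $\mathcal M_{\le r}$. By (4.15), the part of the sublevel set lying in $\mathcal N$ is contained in $\{m\le\vartheta\sigma/2\}$. This part is therefore both open and closed in the sublevel set. Consequently $\mathcal S\subseteq\mathcal N$, and $\mathcal S$ is compact.

Finally, let $X\in\mathcal M_{\le r}$ satisfy $|\Delta|_2\le c\sigma/6$. The matrix $K=U^T\Delta V/(MN)$ has norm at most $\sigma/2$. Thus $U^TXV$ is invertible, and $X=XV(U^TXV)^{-1}U^TX$. This is a representation (4.13) with
$$F=\frac1N\Delta V,\qquad G=\frac1M(I+K\Sigma^{-1})^{-1}U^T\Delta(I-P_{\mathcal V}),$$
of size at most $3|\Delta|_2\le c\sigma/2$. By (4.15), the path represented by $(tF,tG)$, $0\le t\le1$, joins $X_*$ to $X$ within the sublevel set. Hence $X\in\mathcal S$. □

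## 5. Conclusion

For matrices with uniformly distributed singular subspaces, the tolerable fraction of adversarial outliers need not decrease like $1/r$. With independent subspaces and $r\le(1-\delta)M$, the $\ell_1$ model on the low-rank variety locally corrects a fixed fraction of every row and column. For $r\le cM$, global recovery is possible in polynomial time throughout the range (1.3).

The constants have not been optimized, and the semidefinite programs are large. It remains open to find the exact breakdown fraction of the $\ell_1$ model, and to decide whether a rank-increasing descent method can attain (1.3) at lower cost.
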